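\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\Curl}{\operatorname{\mathbf{curl}}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the optimality conditions for non-stationary\\[1mm] second grade fluids with Navier-slip boundary conditions}}

\vspace{5mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{4mm}
\begin{abstract}
\noindent We give a short proof of a theorem of Arada and Cipriano on velocity tracking for a second grade fluid, with viscoelastic parameter $\alpha>0$ and $H^3$ initial velocity, in a regular, bounded and simply connected plane domain. For distributed controls in a nonempty bounded closed convex subset of $L^2(0,T;H(\curl;\Omega))$, an optimal control exists, its adjoint state is unique and bounded in $H^2$, and the first order condition holds. We write the adjoint equation as a transport equation with a bounded perturbation, and solve it using that the Lie bracket preserves the Navier-slip conditions. The linearized equation is not needed.\vspace{2mm}\\
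{\bf Key words.} Optimal control, second grade fluid, Navier-slip boundary conditions, adjoint equation, Lie bracket.\vspace{2mm}\\
{\bf AMS Subject Classification.} 49K20, 76D55, 76A05.
\end{abstract}

\section{Introduction and main results}

This paper concerns the distributed control of an incompressible second grade fluid in a bounded, simply connected domain $\Omega\subset\mathbb R^2$ with regular boundary $\Gamma$. Set $I=\,]0,T[$, $Q=I\times\Omega$ and $\Sigma=I\times\Gamma$. The velocity $y$, the pressure $\pi$ and the control $u$ are related by
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t\sigma(y)-\nu\Delta y+\Curl\sigma(y)\times y+\nabla\pi=u&\quad\mbox{in } Q,\vspace{1mm}\\
\dive y=0&\quad\mbox{in } Q,\vspace{1mm}\\
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\quad\mbox{on }\Sigma,\vspace{1mm}\\
y(0)=y_0&\quad\mbox{in }\Omega.
\end{array}\right.
\end{equation}
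Here $\sigma(y)=y-\alpha\Delta y$ with $\alpha>0$, the viscosity is $\nu\ge0$, $Dy=\frac12(\nabla y+\nabla y^\top)$, and $n$, $\tau$ are the unit normal and tangent to $\Gamma$. Plane fields are given a zero third component when $\Curl$ or $\times$ is applied to them. The datum $y_0\in H^3(\Omega)$ is divergence free and satisfies the boundary conditions.

The existence theory for these fluids goes back to Cioranescu and Ouazar \cite{CO84}, who treated Dirichlet conditions by exploiting the transport equation satisfied by $\curl\sigma(y)$. The Navier-slip case is due to Busuioc and Ratiu \cite{BR03}. Building on it, Arada and Cipriano \cite{AC15} studied the problem
$$(P)\quad\left\{\begin{array}{ll}
\mbox{minimize}&\displaystyle J(u,y)=\tfrac12\int_Q|y-y_d|^2\,dxdt+\tfrac\lambda2\int_Q|u|^2\,dxdt\vspace{2mm}\\
\mbox{among the pairs}&(u,y)\in U_{ad}\times L^\infty(I;H^3(\Omega))\ \mbox{that solve (\ref{state})},
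\end{array}\right.$$
where $y_d\in L^2(Q)$, $\lambda\ge0$, and $U_{ad}$ is a nonempty, bounded, closed and convex subset of the Hilbert space
$$\mathcal U=L^2(I;H(\curl;\Omega))=\{u\in L^2(Q)\mid\curl u\in L^2(Q)\}.$$
To obtain optimality conditions, they solve the linearized equation, show that its solution is the G\^ateaux derivative of the control-to-state mapping, solve the adjoint equation, and relate the two linear problems by duality. Each linear problem requires an $H^1$ estimate, an $H^2$ estimate and an estimate of the time derivative, and these rest on long computations of boundary terms. Later work on stochastic second grade fluids \cite{CC18}, third grade fluids \cite{TC22} and boundary control of mixing \cite{K26} also goes through the linearized equation and the derivative of the state. Our purpose is to give a simpler proof of the main result of \cite{AC15}, which is the following (there, $\nu>0$).

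\begin{theorem}\label{main}
Under the above assumptions, $(P)$ has at least one solution. For every solution $(\bar u,\bar y)$, the adjoint equation
\begin{equation}\label{adjopt}
\left\{\begin{array}{ll}
-\partial_t\sigma(\bar p)-\nu\Delta\bar p-\Curl\sigma(\bar y)\times\bar p+\Curl\sigma(\bar y\times\bar p)+\nabla\pi=\bar y-y_d&\quad\mbox{in } Q,\vspace{1mm}\\
\dive\bar p=0&\quad\mbox{in } Q,\vspace{1mm}\\
\bar p\cdot n=0,\qquad(n\cdot D\bar p)\cdot\tau=0&\quad\mbox{on }\Sigma,\vspace{1mm}\\
\bar p(T)=0&\quad\mbox{in }\Omega
\end{array}\right.
\end{equation}
has a unique solution $\bar p\in L^\infty(I;H^2(\Omega))$ with $\partial_t\bar p\in L^2(I;H^1(\Omega))$, and
\begin{equation}\label{opt}
\int_Q(\bar p+\lambda\bar u)\cdot(v-\bar u)\,dxdt\ge0\qquad\mbox{for all } v\in U_{ad}.
\end{equation}
\end{theorem}

Solutions are understood through the variational formulations of \cite{AC15}, recalled in Definitions \ref{defstate} and \ref{defadj}. That paper introduces the model with $\alpha\ge0$, but its estimates need $\alpha>0$. In fact the statement is false for $\alpha=0$ (Remark \ref{alpha0}).

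The simplification comes from two observations. First, if $G$ is the solution operator of the Stokes problem associated with $\sigma$, then the adjoint equation with coefficient $y$ and source $f$ reads
$$-\partial_tp+[p,y]=G\big(f+\nu\Delta p+\Curl\sigma(y)\times p\big),\qquad [p,y]=p\cdot\nabla y-y\cdot\nabla p.$$
This is a transport equation whose right-hand side loses no derivative. One $H^2$ estimate gives existence, one $L^2$ estimate gives uniqueness, and the regularity of $\partial_tp$ is read off the equation. The key fact about the boundary is that the bracket preserves the Navier-slip conditions. This was found by Marsden, Ratiu and Shkoller \cite[Section 2.4]{MRS00}, by means of flows that preserve the normal direction. We prove it by an infinitesimal version of their argument, based on the Jacobi identity. It replaces the computation in \cite[Lemma 5.1]{AC15}.

Second, pairing the adjoint state with the difference of two states expands $J$ with a quadratic remainder, so that a Lipschitz estimate for the state is enough to obtain (\ref{opt}). Differentiating a cost without differentiating the state is a known device; see Ito, Kunisch and Peichl \cite{IKP08}. For problem $(P)$, the relevant identity (\ref{dual}) appears in Almeida, Chemetov and Cipriano \cite{ACC22}, who take Theorem \ref{main} from \cite{AC15} and use the identity to prove uniqueness of the optimal control for large $\lambda$.

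We thus dispense with the linearized equation, the differentiability of the state and all the $H^1$ energy estimates. The boundary formula for the vorticity, the pressure estimate and the trilinear estimate of \cite[Lemmas 2.1, 2.2 and 4.2]{AC15} are not needed either. Apart from textbook facts, we only quote the regularity of the stationary Stokes problem. In particular, we include a proof that (\ref{state}) is well posed.

Section 2 fixes the notation and gives three lemmas on the bracket. The state is constructed in Section 3, and its dependence on the control is estimated in Section 4. The adjoint equation is solved in Section 5, and Theorem \ref{main} is proved in Section 6.

\section{Notation and preliminary results}

As in \cite{AC15}, $\Gamma$ is taken sufficiently regular. We need the elliptic regularity recalled below and an extension $N\in C^3(\overline\Omega)$ of $n$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\|\cdot\|_{2,Q}$ for that of $L^2(Q)$. Constants denoted by $c$ depend only on $\Omega$, $\alpha$, $\nu$ and $T$. The spaces
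$$\begin{array}{ll}
H=\{v\in L^2(\Omega)\mid\dive v=0\mbox{ in }\Omega,\ v\cdot n=0\mbox{ on }\Gamma\},&\qquad V=H\cap H^1(\Omega),\vspace{1mm}\\
W=\{v\in V\cap H^2(\Omega)\mid(n\cdot Dv)\cdot\tau=0\mbox{ on }\Gamma\},&\qquad Y=W\cap H^3(\Omega)
\end{array}$$
carry their Sobolev norms. The Helmholtz projector $\mathbb P:L^2(\Omega)\to H$ annihilates gradients and maps $H^1(\Omega)$ boundedly into $V$ (see \cite[Chapter I]{T77}). We set
$$v^\perp=(-v_2,v_1),\qquad\nabla^\perp=(-\partial_2,\partial_1),\qquad\curl v=\partial_1v_2-\partial_2v_1,\qquad\omega(y)=\curl\sigma(y),$$
so that $\Curl\sigma(y)\times z=\omega(y)z^\perp$. We also set
$$[v,w]=v\cdot\nabla w-w\cdot\nabla v,\qquad b(v,w,\phi)=(v\cdot\nabla w,\phi).$$
Recall that $b(v,w,\phi)=-b(v,\phi,w)$ for $v\in V$ and $w,\phi\in H^1(\Omega)$. The embeddings $H^1\subset L^4$ and $H^2\subset L^\infty$ give
\begin{equation}\label{prod}
\|[v,w]\|_2\le c\|v\|_{H^1}\|w\|_{H^2}.
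\end{equation}

The following classical result on the Stokes problem goes back to \cite{SS73}; for the present form, see \cite[Section 3]{CC17}. {\it If $k\in\{0,1\}$ and $g\in H^k(\Omega)$, there is a unique $h=Gg\in W$ such that $\sigma(h)+\nabla\pi=g$ for some $\pi\in H^1(\Omega)$, and}
\begin{equation}\label{stokes}
\|Gg\|_{H^{k+2}}\le c\|g\|_{H^k}.
\end{equation}
Hence $\Lambda=\mathbb P\sigma$ is an isomorphism from $W$ onto $H$, and $G=\Lambda^{-1}\mathbb P$. In particular,
\begin{equation}\label{norm}
\|v\|_\infty+\|v\|_{H^2}\le c\|\Lambda v\|_2\qquad\mbox{for } v\in W.
\end{equation}
For $v\in W$ and $\phi\in V$, Green's formula gives
\begin{equation}\label{green}
-(\Delta v,\phi)=2(Dv,D\phi),\qquad(\Lambda v,\phi)=(v,\phi)+2\alpha(Dv,D\phi).
\end{equation}
Thus $\Delta$ and $\Lambda$ are symmetric on $W$, and
\begin{equation}\label{sym}
(Gg,\Lambda\phi)=(g,\phi)\qquad\mbox{for } g\in L^2(\Omega),\ \phi\in W.
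\end{equation}

We begin with the usual weak form of the nonlinear term.

\begin{lemma}\label{weak}
If $v\in V$ and $w\in W$, then $[v,w]\in H$ and
\begin{equation}\label{tri}
(\omega(z)w^\perp,v)=(\sigma(z),[v,w])=(\Lambda z,[v,w])\qquad\mbox{for all } z\in Y.
\end{equation}
In particular, if $z\in Y$ and $m=\Lambda z$, then
\begin{equation}\label{cancel}
(\omega(z)w^\perp,m)=(\sigma(z),[m,w])=b(m,w,m).
\end{equation}
\end{lemma}
\pf The function $\theta=v^\perp\cdot w=-w^\perp\cdot v$ belongs to $H^1_0(\Omega)$, because $v$ and $w$ are parallel on $\Gamma$. Both fields being divergence free, $[v,w]=\nabla^\perp\theta$. This field lies in $H$, and
$$(\omega(z)w^\perp,v)=-(\curl\sigma(z),\theta)=(\sigma(z),\nabla^\perp\theta),$$
which gives (\ref{tri}). For (\ref{cancel}), take $v=m\in V$ and use $b(w,m,m)=0$.\fin

The next lemma is the closure property from \cite{MRS00}.

\begin{lemma}\label{bracket}
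If $v,w\in Y$, then $[v,w]\in W$.
\end{lemma}
\pf Call a field $\xi$ {\it normal} if $\xi\cdot\tau=0$ on $\Gamma$. Let $\xi\in H^2(\Omega)$ be normal and let $h\in V\cap H^2(\Omega)$. On $\Gamma$ we have $h=(h\cdot\tau)\tau$, and $\xi\cdot h$ vanishes together with its tangential derivative. Therefore
$$(h\cdot\nabla\xi)\cdot\tau=(\tau\cdot\nabla\xi)\cdot h=-(\tau\cdot\nabla h)\cdot\xi\qquad\mbox{on }\Gamma,$$
and so
\begin{equation}\label{normal}
[\xi,h]\cdot\tau=(\xi\cdot\nabla h)\cdot\tau+(\tau\cdot\nabla h)\cdot\xi=2(\xi\cdot n)\,(n\cdot Dh)\cdot\tau\qquad\mbox{on }\Gamma.
\end{equation}
Thus the bracket of a normal $H^2$ field with an element of $W$ is normal. It follows that the $H^2$ fields $[N,v]$ and $[N,w]$ are normal. Applying the same fact to them, and using the Jacobi identity, we see that
$$[N,[v,w]]=[[N,v],w]-[[N,w],v]$$
is normal. Now $h=[v,w]$ belongs to $V\cap H^2(\Omega)$, by Lemma \ref{weak} and because $H^2(\Omega)$ is an algebra. Formula (\ref{normal}) with $\xi=N$ then gives $(n\cdot Dh)\cdot\tau=0$.\fin

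The last lemma will provide the $H^2$ bound for the adjoint state.

\begin{lemma}\label{comm}
If $p,y\in Y$, then
$\ |(\Lambda[p,y],\Lambda p)|\le c\|y\|_{H^3}\|p\|_{H^2}^2$.
\end{lemma}
\pf Put $s=\sigma(p)$ and $m=\Lambda p=\mathbb Ps$. We have to estimate $(\sigma([p,y]),m)$. By the Leibniz rule,
$$\sigma([p,y])=[s,y]-\alpha[p,\Delta y]-2\alpha\sum_{i=1}^2[\partial_ip,\partial_iy].$$
By (\ref{prod}), the terms after $[s,y]$ are bounded in $L^2(\Omega)$ by $c\|y\|_{H^3}\|p\|_{H^2}$. Next, the antisymmetry of $b$ and (\ref{cancel}) give
\begin{align*}
([s,y],m)&=b(s,y,m)+b(y,m,s)=b(s,y,m)+b(m,y,s)-(s,[m,y])\\
&=b(s,y,m)+b(m,y,s)-b(m,y,m).
\end{align*}
In the last line every derivative falls on $y$, so its absolute value is at most $c\|\nabla y\|_\infty\|s\|_2^2\le c\|y\|_{H^3}\|p\|_{H^2}^2$.\fin

\section{State equation}

We use the following notion of solution.

\begin{definition}\label{defstate}
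Let $u\in\mathcal U$ and $y_0\in Y$. A solution of $(\ref{state})$ is a function $y\in L^\infty(I;Y)$ with $\partial_ty\in L^2(I;V)$ and $y(0)=y_0$ such that, almost everywhere in $I$,
$$(\partial_ty,\phi)+2\alpha(D\partial_ty,D\phi)+2\nu(Dy,D\phi)+(\sigma(y),[\phi,y])=(u,\phi)\qquad\mbox{for all }\phi\in V.$$
\end{definition}
By (\ref{green}), $Gg$ is the only $h\in V$ such that $(h,\phi)+2\alpha(Dh,D\phi)=(g,\phi)$ for all $\phi\in V$. In view of (\ref{green}) and (\ref{tri}), the variational identity is therefore equivalent to
\begin{equation}\label{stateG}
\partial_ty=G\big(u+F(y)\big),\qquad\mbox{where } F(y)=\nu\Delta y-\omega(y)y^\perp.
\end{equation}
Since $F(y)\in L^\infty(I;L^2(\Omega))$, every solution belongs to
$$\mathcal Y=L^\infty(I;Y)\cap H^1(I;W).$$
The embedding $Y\subset W$ is compact. By the Arzel\`a--Ascoli theorem, every bounded sequence in $\mathcal Y$ thus has a subsequence $(y_k)$ such that, for some $y\in\mathcal Y$,
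\begin{equation}\label{compact}
y_k\to y\ \mbox{ weakly* in }\mathcal Y\mbox{ and strongly in } C(\bar I;W),\qquad F(y_k)\to F(y)\ \mbox{ weakly in } L^2(Q).
\end{equation}
The last limit holds because $\omega(y_k)$ converges weakly in $L^2(Q)$ while $y_k$ converges uniformly on $Q$.

Solvability of (\ref{state}) is known from \cite{BR03}. The short proof below follows the idea of \cite{CO84}, which is to estimate $\omega(y)$ in $L^2(\Omega)$.

\begin{proposition}\label{exstate}
Let $y_0\in Y$ and $u\in\mathcal U$, with $\|y_0\|_{H^3}+\|u\|_{\mathcal U}\le R$. Then $(\ref{state})$ has a solution whose norm in $\mathcal Y$ is bounded in terms of $R$, $\Omega$, $\alpha$, $\nu$ and $T$.
\end{proposition}
\pf {\it Step 1. Recovering $y$ from $\omega(y)$.} For $q\in H^{-1}(\Omega)$, let $\psi\in H_0^1(\Omega)$ solve $\Delta\psi=q$, and set $Kq=G\nabla^\perp\psi$. Then $\omega(Kq)=q$, and by (\ref{stokes}) the operator $K$ is bounded from $H^{-1}(\Omega)$ to $W$ and from $L^2(\Omega)$ to $Y$. If $q=\curl g$ with $g\in L^2(\Omega)$, then $g-\nabla^\perp\psi$ is curl free. It is a gradient because $\Omega$ is simply connected, and so $K\curl g=Gg$. In particular $K\omega(y_0)=y_0$.\vspace{1mm}

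\noindent{\it Step 2. Approximation.} Let $\Pi_k$ be the projection onto the span of the first $k$ eigenfunctions of the Dirichlet Laplacian. Both in $L^2(\Omega)$ and in $H^{-1}(\Omega)$, it is orthogonal and tends strongly to the identity. In its range, consider the ordinary differential equation
$$\partial_tq_k=\Pi_k\curl\big(u+F(y_k)\big),\qquad y_k=Kq_k,\qquad q_k(0)=\Pi_k\omega(y_0).$$
We have $\curl F(y_k)=\nu\curl\Delta y_k-y_k\cdot\nabla q_k$, with $(y_k\cdot\nabla q_k,q_k)=0$ and $\|y_k\|_{H^3}\le c\|q_k\|_2$. Hence
$$\tfrac12\tfrac d{dt}\|q_k\|_2^2=(\curl u+\nu\curl\Delta y_k,q_k)\le\|\curl u\|_2^2+c\|q_k\|_2^2.$$
By Gronwall's lemma, $q_k$ exists on $\bar I$ and $(y_k)$ is bounded in $L^\infty(I;Y)$. Then $(F(y_k))$ is bounded in $L^2(Q)$, so that $\partial_ty_k=K\Pi_k\curl(u+F(y_k))$ is bounded in $L^2(I;W)$. These bounds depend on $u$ and $y_0$ only through $R$. Along a subsequence satisfying (\ref{compact}), we obtain in the limit
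$$\partial_ty=K\curl\big(u+F(y)\big)=G\big(u+F(y)\big),\qquad y(0)=K\omega(y_0)=y_0,$$
as required.\fin

\section{Analysis of the control-to-state mapping}

Let $y_1,y_2$ be solutions of (\ref{state}) with controls $u_1,u_2\in\mathcal U$ and the same initial datum. By (\ref{stateG}), their difference $z=y_2-y_1\in\mathcal Y$ satisfies
\begin{equation}\label{diff}
\partial_t\Lambda z=\mathbb P\big(u_2-u_1+\nu\Delta z-\omega(y_1)z^\perp-\omega(z)y_2^\perp\big),\qquad z(0)=0.
\end{equation}
The following estimate is of the kind found in \cite{AC15} and \cite{CC18}. Here it is immediate from (\ref{cancel}).

\begin{proposition}\label{lip}
If $\|y_i\|_{L^\infty(I;H^3)}\le M$ for $i=1,2$, then
$$\|y_2-y_1\|_{L^\infty(I;H^2)}\le c\,e^{cM}\|u_2-u_1\|_{2,Q}.$$
\end{proposition}
\pf Multiply (\ref{diff}) by $m=\Lambda z\in H^1(I;H)$. By (\ref{cancel}) and (\ref{norm}),
\begin{align*}
\tfrac12\tfrac d{dt}\|m\|_2^2&=\big(u_2-u_1+\nu\Delta z-\omega(y_1)z^\perp,m\big)-b(m,y_2,m)\\
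&\le\|u_2-u_1\|_2^2+c(1+M)\|m\|_2^2.
\end{align*}
We conclude by Gronwall's lemma and (\ref{norm}).\fin

In particular, each $u\in\mathcal U$ has exactly one state $y_u$. By Proposition \ref{exstate}, the set $\{y_u\mid u\in U_{ad}\}$ is bounded in $\mathcal Y$.

\section{Adjoint equation}

Fix $y\in L^\infty(I;Y)$ and $f\in L^2(Q)$. We consider (\ref{adjopt}) with $y$ in place of the coefficient $\bar y$, and $f$ in place of the source $\bar y-y_d$.

\begin{definition}\label{defadj}
A solution of the adjoint equation is a function $p\in L^\infty(I;W)$ with $\partial_tp\in L^2(I;V)$ and $p(T)=0$ such that, almost everywhere in $I$ and for all $\phi\in W$,
$$-(\partial_tp,\phi)-2\alpha(D\partial_tp,D\phi)+2\nu(Dp,D\phi)+([p,\phi],\sigma(y))+([p,y],\sigma(\phi))=(f,\phi).$$
\end{definition}
This is \cite[Definition 5.2]{AC15}, written with brackets. By (\ref{green}) and Lemma \ref{weak}, the identity amounts to
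$$\big(-\partial_tp+[p,y],\Lambda\phi\big)=\big(f+\nu\Delta p+\omega(y)p^\perp,\phi\big)\qquad\mbox{for all }\phi\in W.$$
Since $-\partial_tp+[p,y]\in H=\Lambda W$, formula (\ref{sym}) shows that it is equivalent to
\begin{equation}\label{adjG}
-\partial_tp+[p,y]=G\big(f+\nu\Delta p+\omega(y)p^\perp\big).
\end{equation}
Note that $[p,y]=\Curl(y\times p)$. Applying $\sigma$ to (\ref{adjG}) therefore gives back the first line of (\ref{adjopt}) in the sense of distributions, with a pressure in $L^2(I;H^1(\Omega))$.

\begin{proposition}\label{exadj}
For $y\in L^\infty(I;Y)$ and $f\in L^2(Q)$, the adjoint equation has a unique solution $p$. If $\|y\|_{L^\infty(I;H^3)}\le M$, then
$$\|p\|_{L^\infty(I;H^2)}\le c\,e^{cM}\|f\|_{2,Q}.$$
\end{proposition}
\pf {\it Step 1. Existence.} As in \cite{AC15}, we use Stokes eigenfunctions. The operator $\Lambda^{-1}$ is compact, self-adjoint and injective on $H$. Hence $H$ has an orthonormal basis $(e_j)$ of eigenfunctions of $\Lambda$, and $e_j\in Y$ by (\ref{stokes}). Let $P_k$ be the orthogonal projection of $H$ onto $E_k={\rm span}\{e_1,\dots,e_k\}$, and let $p_k\in H^1(I;E_k)$ solve the linear differential system
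\begin{equation}\label{galerkin}
-\partial_tp_k+P_k[p_k,y]=P_kG\big(f+\nu\Delta p_k+\omega(y)p_k^\perp\big),\qquad p_k(T)=0.
\end{equation}
Multiply by $\Lambda^2p_k\in E_k$. By Lemma \ref{bracket} we have $[p_k,y]\in W$, so the symmetry of $\Lambda$ gives $([p_k,y],\Lambda^2p_k)=(\Lambda[p_k,y],\Lambda p_k)$. Using (\ref{sym}), and then Lemma \ref{comm} and (\ref{norm}), we find
\begin{align*}
-\tfrac12\tfrac d{dt}\|\Lambda p_k\|_2^2&=\big(f+\nu\Delta p_k+\omega(y)p_k^\perp,\Lambda p_k\big)-\big(\Lambda[p_k,y],\Lambda p_k\big)\\
&\le\|f\|_2^2+c(1+M)\|\Lambda p_k\|_2^2.
\end{align*}
Gronwall's lemma, applied backward from $T$, gives the stated bound for $p_k$. By (\ref{galerkin}), $(\partial_tp_k)$ is then bounded in $L^2(I;H)$. A subsequence converges to some $p$, weakly* in $L^\infty(I;W)$ and weakly in $H^1(I;H)$. The system is linear and $P_k$ tends strongly to the identity of $H$, so $p$ satisfies (\ref{adjG}), $p(T)=0$ and the stated bound.

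By Lemma \ref{weak}, and by (\ref{prod}) applied to $\partial_i[p,y]=[\partial_ip,y]+[p,\partial_iy]$, we have $[p,y]\in L^\infty(I;V)$. The right-hand side of (\ref{adjG}) lies in $L^2(I;W)$. Hence $\partial_tp\in L^2(I;V)$.\vspace{1mm}

\noindent{\it Step 2. Uniqueness.} Let $p$ be any solution with $f=0$, and multiply (\ref{adjG}) by $p=\Lambda Gp$. By (\ref{sym}), the symmetry of $\Delta$ on $W$ and the bound $\|Gp\|_\infty+\|Gp\|_{H^2}\le c\|p\|_2$,
$$-\tfrac12\tfrac d{dt}\|p\|_2^2=-b(p,y,p)+\nu(p,\Delta Gp)+\big(\omega(y)p^\perp,Gp\big)\le c(1+M)\|p\|_2^2.$$
Since $p(T)=0$, Gronwall's lemma gives $p=0$.\fin

\section{Proof of the main results}

{\bf Existence of an optimal control.} Let $(u_k,y_k)$ be a minimizing sequence for $(P)$. The set $U_{ad}$ is weakly compact in $\mathcal U$, and $(y_k)$ is bounded in $\mathcal Y$. We may therefore assume that $u_k$ converges weakly to some $u\in U_{ad}$ and that (\ref{compact}) holds. Passing to the limit in (\ref{stateG}) and in the initial condition shows that $y=y_u$. As $J$ is weakly lower semicontinuous on $L^2(Q)\times L^2(Q)$, the pair $(u,y)$ solves $(P)$.\fin

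\noindent{\bf Necessary optimality conditions.} Let $(\bar u,\bar y)$ solve $(P)$. Proposition \ref{exadj}, with $y=\bar y$ and $f=\bar y-y_d$, provides the unique solution $\bar p$ of (\ref{adjopt}), with the regularity claimed in Theorem \ref{main}.

Let $u\in U_{ad}$, and put $w=u-\bar u$ and $z=y_u-\bar y$. Multiply (\ref{diff}), written for $y_1=\bar y$ and $y_2=\bar y+z$, by $\bar p$, and multiply (\ref{adjG}) by $\Lambda z$. By (\ref{tri}) and (\ref{sym}),
\begin{align*}
(\partial_t\Lambda z,\bar p)&=\big(w+\nu\Delta z-\omega(\bar y)z^\perp,\bar p\big)-\big(\Lambda z,[\bar p,\bar y+z]\big),\\
(\Lambda z,\partial_t\bar p)&=-\big(\bar y-y_d+\nu\Delta\bar p+\omega(\bar y)\bar p^\perp,z\big)+\big(\Lambda z,[\bar p,\bar y]\big).
\end{align*}
When the two lines are added, the viscous terms cancel by (\ref{green}), and the terms containing $\omega(\bar y)$ cancel because $z^\perp\cdot\bar p=-\bar p^\perp\cdot z$. Both $\Lambda z$ and $\bar p$ belong to $H^1(I;H)$, with $z(0)=0$ and $\bar p(T)=0$. Integrating over $I$, we get
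\begin{equation}\label{dual}
\int_0^T(\bar y-y_d,z)\,dt=\int_0^T(\bar p,w)\,dt-\int_0^T\big(\Lambda z,[\bar p,z]\big)\,dt.
\end{equation}
Expanding the squares in $J$ now yields
$$J(u,y_u)-J(\bar u,\bar y)=\int_0^T(\bar p+\lambda\bar u,w)\,dt+\tfrac12\|z\|_{2,Q}^2+\tfrac\lambda2\|w\|_{2,Q}^2-\int_0^T\big(\Lambda z,[\bar p,z]\big)\,dt.$$
By (\ref{prod}), $|(\Lambda z,[\bar p,z])|\le c\|\bar p\|_{H^1}\|z\|_{H^2}^2$. Proposition \ref{lip} then bounds the last three terms by $C\|w\|_{2,Q}^2$, with $C$ independent of $u\in U_{ad}$. Given $v\in U_{ad}$ and $0<\rho<1$, choose $u=\bar u+\rho(v-\bar u)$. Optimality implies
$$0\le\rho\int_0^T(\bar p+\lambda\bar u,v-\bar u)\,dt+C\rho^2\|v-\bar u\|_{2,Q}^2.$$
Dividing by $\rho$ and letting $\rho\to0$ gives (\ref{opt}). Theorem \ref{main} is proved.\fin

\begin{remark}\label{alpha0}{\rm
The assumption $\alpha>0$ cannot be dropped. Take $\alpha=0$, $y_0=0$ and $U_{ad}=\{0\}$. Then $\bar y=0$, and (\ref{adjopt}) is a backward Stokes system. By the energy identity, it has at most one solution in $L^2(I;W)\cap H^1(I;H)$. Choose orthonormal eigenfunctions $h_j\in W$ of $-\mathbb P\Delta$ with eigenvalues $\mu_j\ge j^2$, and set
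$$p(t)=\sum_{j\ge1}\frac{\sin(\mu_j(T-t))}{j\mu_j}\,h_j,\qquad y_d=\partial_tp+\nu\Delta p.$$
Then $p\in L^\infty(I;W)\cap H^1(I;H)$, $y_d\in L^2(Q)$, and $p$ solves (\ref{adjopt}). However, $\partial_tp\notin L^2(I;H^1(\Omega))$, because the series $\sum_j\mu_jj^{-2}\int_0^T\cos^2(\mu_jt)\,dt$ diverges.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{ACC22} {\sc A. Almeida, N. V. Chemetov, F. Cipriano}, {\em Uniqueness for optimal control problems of two-dimensional second grade fluids}, Electron. J. Differential Equations 2022 (2022), No. 22, pp. 1-12. See also arXiv:2409.00537, proof of Theorem 3.3.

\bibitem{AC15} {\sc N. Arada, F. Cipriano}, {\em Optimal control of non-stationary second grade fluids with Navier-slip boundary conditions}, arXiv:1511.01134 (2015).

\bibitem{BR03} {\sc A. V. Busuioc, T. S. Ratiu}, {\em The second grade fluid and averaged Euler equations with Navier-slip boundary conditions}, Nonlinearity 16 (2003), pp. 1119-1149.

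\bibitem{CC17} {\sc N. V. Chemetov, F. Cipriano}, {\em Well-posedness of stochastic second grade fluids}, J. Math. Anal. Appl. 454 (2017), pp. 585-616.

\bibitem{CC18} {\sc N. V. Chemetov, F. Cipriano}, {\em Optimal control for two-dimensional stochastic second grade fluids}, Stochastic Process. Appl. 128 (2018), pp. 2710-2749.

\bibitem{CO84} {\sc D. Cioranescu, E. H. Ouazar}, {\em Existence and uniqueness for fluids of second grade}, in Nonlinear Partial Differential Equations and Their Applications (Coll\`ege de France Seminar, 1982/1983), Pitman, Boston, 1984, pp. 178-197.

\bibitem{IKP08} {\sc K. Ito, K. Kunisch, G. H. Peichl}, {\em Variational approach to shape derivatives}, ESAIM Control Optim. Calc. Var. 14 (2008), pp. 517-539.

\bibitem{K26} {\sc K. Kinra}, {\em Boundary control for optimal mixing by two-dimensional second-grade fluids}, arXiv:2609.09946 (2026).

\bibitem{MRS00} {\sc J. E. Marsden, T. S. Ratiu, S. Shkoller}, {\em The geometry and analysis of the averaged Euler equations and a new diffeomorphism group}, Geom. Funct. Anal. 10 (2000), pp. 582-599; arXiv:math/9908103.

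\bibitem{SS73} {\sc V. A. Solonnikov, V. E. \v{S}\v{c}adilov}, {\em On a boundary value problem for a stationary system of Navier-Stokes equations}, Proc. Steklov Inst. Math. 125 (1973), pp. 186-199.

\bibitem{TC22} {\sc Y. Tahraoui, F. Cipriano}, {\em Optimal control of two dimensional third grade fluids}, arXiv:2206.15334 (2022).

\bibitem{T77} {\sc R. Temam}, {\em Navier-Stokes Equations. Theory and Numerical Analysis}, North-Holland, Amsterdam, 1977.

\end{thebibliography}
\end{document}
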